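# FROM RECURRENT MEMORY TO FROZEN FEATURES: NEAR-OPTIMAL COMPRESSION OF SOFTMAX ATTENTION ON INDEPENDENT TOKENS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Calibrated linear attention fixes its features before reading the context. Gated recurrences, delta rules and eviction policies adapt as they read. Softmax normalization rewards adaptation, because one large score can make many other tokens irrelevant. We determine, up to a doubly logarithmic factor, how much adaptation can gain when the context is a Poisson number of iid tokens with bounded values and the query is independent of it. The query law, joint key–value law, dimension and temperature are arbitrary. Suppose any one-pass method with $S$ bits of memory has expected squared output error at most $\varepsilon$, and let $\ell=\log(1/\varepsilon)$. Then $O(\ell(S+\ell))$ frozen additive features and a frozen rule caching $O(\ell^3(S+\ell))$ tokens on average achieve error $O(\ell\varepsilon)$. For diffuse attention the error is $O(\varepsilon)$. The features are signed and depend on both keys and values, and the guarantee concerns memory rather than running time. Examples show that the cache is necessary. They also show that finite-precision frozen states with $\mathrm{poly}(\ell)$ memory overhead can be forced to lose a factor $\Omega(\ell/\log\ell)$ in error.

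## 1 INTRODUCTION

Linear attention replaces a growing key–value cache by a running sum of token features (Katharopoulos et al., 2020; Choromanski et al., 2021). For a pretrained head, these features can be fitted offline and then frozen. MINT (Anonymous, 2027) argues that the fit should target output risk at the deployed budget, with the random normalizer retained. It derives this risk for iid importance-sampled features and optimizes it over the weights of a Gaussian mixture. This leaves a prior question open: how close can anything frozen come to the best method with the same memory?

The alternatives let each write depend on what has already been read. They include delta rules (Yang et al., 2025) and caches of tokens that the current state recalls poorly (McDermott et al., 2025). Normalization gives them a real opportunity. A token with kernel weight $K$ and value $v$ moves the output $o$ by about $K(v-o)/D$, and both $o$ and the normalizer $D$ depend on the other tokens. An adaptive method can notice that a query is already dominated by one key and spend its memory elsewhere. A frozen feature map cannot.

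We show that, for iid tokens and an independent query, this opportunity is worth only logarithmic factors. A one-pass method with risk $\varepsilon$ must compress an initial fraction of order $1/\log(1/\varepsilon)$ of the context before it can predict the normalizer. Its success forces a matrix of token influences to have low approximate rank. Leave-one-out regression turns that rank into frozen features and identifies the few tokens that they fail to represent. Those tokens are cached.

The contributions are as follows. 1. **A lower bound for every recurrent method.** In this model, the spectrum of one influence matrix bounds the output risk of all one-pass methods (Section 3). 2. **A frozen method that nearly attains it.** Calibration from the same matrix matches the bound up to factors that depend only on $\log(1/\varepsilon)$ (Section 4). 3. **The price of normalization.** The logarithmic loss in risk is nearly necessary at finite precision, the cache cannot be dropped, and the comparison fails against two-pass methods (Section 5).

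## 2 RELATED WORK

**Calibrated features.** Sernau et al. (2024) and Farzam et al. (2026) minimize kernel variance for independent queries and keys. Nishikawa et al. (2025) choose feature counts from the kernel's degrees of freedom, following Bach (2017). These results optimize within a family of estimators. We compare against all bounded-memory one-pass methods, after normalization. The value-centered residual used throughout comes from the MINT analysis and from self-normalized importance sampling.

**Hybrid memories.** Combining exact tokens with a linear summary is an established design (Chen et al., 2021; Zheng et al., 2023). Recent versions route poorly predicted tokens to the cache (McDermott et al., 2025; Lufkin et al., 2026) or merge both branches before one normalization (Hoshi et al., 2026). Our contribution is an optimality theorem for this design.

**Streaming and sketching.** Chen et al. (2026) and Liberty et al. (2026) give nearly tight memory and coreset bounds in the worst case over norm-bounded inputs. Our comparison holds separately for each input law and needs no bound on queries or keys. It is analogous to the reduction from turnstile algorithms to linear sketches (Li et al., 2014), which relies on deletions and permits arbitrary decoding. We borrow ridge leverage (Alaoui & Mahoney, 2015) and the leave-one-out argument of Cohen et al. (2015). Separating large from small jumps also appears in the coding of Lévy processes (Aurzada & Dereich, 2009). The new work lies in handling a normalizer that need not concentrate.

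## 3 FROM RECURRENT MEMORY TO AN INFLUENCE SPECTRUM

Tokens $z=(y,v)$ with $\|v\|\le1$ are drawn iid from a law $\nu$. They arrive at the times of a rate-$L$ Poisson process on $[0,1]$. The context $\mathcal Z$ is therefore a Poisson process with intensity $\Lambda=L\nu$. An independent query $x\sim\mu$ is revealed at the end.

Put $K(z)=e^{x^\top y}$ and $T(z)=K(z)(v,1)$, suppressing $x$. For a multiset $B$, write $f(B)=\sum_{z\in B}f(z)$ and $D(B)=K(B)$. For $P=(P_N,P_D)\in\mathbb R^{d_v}\times\mathbb R$, define
$$F(P)=P_N/P_D,\qquad P[o]=P_N-P_D\,o,$$
with $F(P)=0$ if $P_D\le0$. The exact output is $o(\mathcal Z)=F(T(\mathcal Z))$, and the *risk* of an estimate is $\mathbb E\|\widehat o-o(\mathcal Z)\|^2$. When both normalizers are positive,
$$F(P+r)-F(P)=\frac{r[F(P)]}{P_D+r_D}.\tag{1}$$

Throughout, $0<\varepsilon\le1/e$, $\ell=\log(1/\varepsilon)$ and $u=C_0\ell$, where $C_0$ is a sufficiently large absolute constant. The letters $C,c$ denote positive absolute constants.

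### 3.1 Adaptive and frozen memory

A *recurrent method* reads the tokens once. It retains $S_0$ bits and at most $k$ verbatim tokens, and its *budget* is $S=S_0+k\log_2(L+1)$. Its updates and read-out are arbitrary. They may use $\mu$, $\nu$, $L$, the clock and a random seed without charge.

A *frozen hybrid* has a fixed token set $U$, features $\psi:U\to\mathbb R^M$, and query maps $\Phi(x)\in\mathbb R^{(d_v+1)\times M}$ and $\phi_0(x)\in\mathbb R^{d_v+1}$. It caches the tokens outside $U$, sums the features of the others, and returns
$$\widehat o=\operatorname{clip}F\big(T(\mathcal Z\setminus U)+\Phi(x)\,\psi(\mathcal Z\cap U)+\phi_0(x)\big).\tag{2}$$
Here clip is projection onto the unit ball. The expected cache size is $\Lambda(U^c)$. Ordinary linear attention has this form with no cache and $\psi(z)=\varphi(y)\otimes(v,1)$.

Call the head *diffuse* if, for almost every $x$, we have $K(z)\le\mathbb E D(\mathcal Z)/u<\infty$ for $\nu$-almost every $z$. This holds, for example, when $|x^\top y|\le\beta$ and $L\ge ue^{2\beta}$.

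**Theorem 1 (Freezing costs logarithmic factors).** *In the model above, let $\mu,\nu,L$ be arbitrary. If a recurrent method with budget $S$ has risk at most $\varepsilon$, then some frozen hybrid satisfies*
$$M\le C\ell(S+\ell),\qquad \Lambda(U^c)\le C\ell^3(S+\ell),\qquad \text{risk}\le C\ell\,\varepsilon.$$
*For a diffuse head, the risk bound improves to $C\varepsilon$.*

If $L\le u$, caching everything proves the theorem. Sections 3 and 4 assume $L>u$ from here on.

### 3.2 What every recurrent method must retain

Set $\eta=1/100$ for a diffuse head and $\eta=1/(100u)$ otherwise. A *window* is a pair $(B,B')$ of independent Poisson processes with intensity $\eta\Lambda$. Let $\mathcal Z_0$ be an independent one with intensity $(1-\eta)\Lambda$. We view $B$ as the opening of a context, $\mathcal Z_0$ as its continuation, and $B'$ as tokens that might have arrived.

The *influence matrix* $A(B,B')$ has one column for each $z\in B'$:
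$$A_z=\frac{T(z)[o(B\cup\mathcal Z_0)]}{D(B\cup B'\cup\mathcal Z_0)}.\tag{3}$$
Each column is a square-integrable function of $(x,\mathcal Z_0)$. Let $\operatorname{tail}_m(A)$ be the sum of the squared singular values after the largest $m$, and put $\mathcal I(m)=\mathbb E\operatorname{tail}_m(A(B,B'))$.

**Theorem 2 (Memory bounds the influence spectrum).** *If a recurrent method with budget $S$ has risk at most $\varepsilon$, then $\mathcal I(m)\le C\varepsilon$ for $m=\lceil C(S+\ell)\rceil$.*

The proof is in Appendix A.2.

### 3.3 How normalization weights a token's error

The norm in (3) depends on the opening $B$, whereas frozen features must serve fresh contexts. We therefore introduce an error measure that does not depend on the window.

Fix $x$. There is a unique $b>0$ with $\int\min(K/b,1)\,d\Lambda=u$. Rescaling $K$ leaves attention unchanged, so we take $b=1$. Call a token *heavy* if $K>1$ and *light* otherwise, and denote the two sets by $\mathcal H$ and $\mathcal L$. With $h=\Lambda(\mathcal H)$ and $\bar T=\int_{\mathcal L}T\,d\Lambda$, we have $\bar T_D+h=u$. A diffuse head has $h=0$.

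Light tokens make the numerator and normalizer fluctuate together. Put $\kappa=\int_{\mathcal L}K^2d\Lambda\in(0,u]$ and $\bar v=\kappa^{-1}\int_{\mathcal L}K^2v\,d\Lambda$. Define
$$\Gamma(o)=\int_{\mathcal L}\|T[o]\|^2d\Lambda=\Gamma(\bar v)+\kappa\|o-\bar v\|^2,\qquad |P|_*^2=\frac{\|P[\bar v]\|^2}{\Gamma(\bar v)}+\frac{P_D^2}{\kappa}.$$
If $\Gamma(\bar v)=0$, we drop the first fraction and use this norm only on the line $P[\bar v]=0$, which contains almost every light $T(z)$. The function $\sqrt\Gamma$ is $\sqrt u$-Lipschitz, and
$$\|P[o]\|\le|P|_*\sqrt{\Gamma(o)},\qquad |P_D|\le\sqrt u\,|P|_*,\qquad \int_{\mathcal L}|T|_*^2\,d\Lambda\le2.\tag{4}$$

Let $H=\mathcal Z\cap\mathcal H$ and $P_H=T(H)+\bar T$. Write $D_H$ for the normalizer of $P_H$ and $o_H=F(P_H)$. Set $\sigma(P)=\sqrt{\Gamma(F(P))}/P_D$ and $\sigma_H=\sigma(P_H)$. On the event $\mathcal E=\{h-u/4\le|H|\le2u\}$, we have $D_H\ge3u/4$. For $k\ge0$, define the quadratic form
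$$Q_k(r)=\mathbb E\left[\mathbf 1_{\mathcal E}\,\frac{\|r[o_H]\|^2+r_D^2\sigma_H^2}{(D_H+k)^2}\right].\tag{5}$$
It measures the cost of an error $r$ in a token of weight $k$. It is nonincreasing in $k$, and $Q_0\le4Q_1$.

A window is *good for $x$* if it contains no heavy token and
$$|T(B)-\eta\bar T|_*\le\tfrac12,\qquad\sum_{z\in B'}|T(z)|_*^2\le20\eta,\qquad D(B')\le u.\tag{6}$$

**Lemma 1 (A short opening cannot hide errors).** *For each $x$, a window is good with probability at least $1/2$. For every good window, every $r$ and every $k>0$,*
$$\mathbb E_{\mathcal Z_0}\frac{\|r[o(B\cup\mathcal Z_0)]\|^2}{(D(B\cup B'\cup\mathcal Z_0)+k)^2}\ge c\,Q_k(r).$$

The proof is in Appendix A.3.

## 4 FROM THE INFLUENCE SPECTRUM TO FROZEN FEATURES

### 4.1 Features and cache from calibration windows

Calibration draws $O(\ell)$ windows. In each, it regresses a new token's influence column on the existing columns. The coefficients, projected onto the leading singular directions, become features. Tokens of high leverage are cached. The construction uses expectations under $\mu$ and $\nu$ but needs no access to a competing method.

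**Proposition 1 (Calibration).** *For every integer $m\ge1$, there are $U,\psi,\Phi$ with $M\le C\ell m$ and $\Lambda(U^c)\le C\ell^3m$, and a query set $\mathcal X$ with $\mu(\mathcal X^c)\le5\varepsilon$, with the following properties. For each $x\in\mathcal X$, the approximation $\widehat T=\Phi(x)\psi$ satisfies*
$$\int_U|\widehat T|_*^2\,d\Lambda\le3,\qquad \sup_U|\widehat T|_*\le\frac1{2u}.\tag{7}$$
*Its residual $\rho=T-\widehat T$ satisfies*
$$\int_{\mathcal X}\int_UQ_{K(z)}(\rho(z))\,d\Lambda\,d\mu\le C(\mathcal I(m)+\varepsilon)/\eta.\tag{8}$$

### 4.2 A read-out that survives normalization

Light residuals can be replaced by their mean. Heavy residuals cannot, because their mean may be dominated by tokens that almost never occur. We replace them by a sample instead. Draw one independent context $\widetilde{\mathcal Z}$ at calibration time and set
$$\phi_0(x)=\int_{U\cap\mathcal L}\rho\,d\Lambda+\rho(\widetilde{\mathcal Z}\cap U\cap\mathcal H).\tag{9}$$

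**Proposition 2 (Output error).** *If (7) holds at $x$, the read-out (2) with offset (9) satisfies*
$$\mathbb E_{\mathcal Z,\widetilde{\mathcal Z}}\|\widehat o-o(\mathcal Z)\|^2\le C\int_UQ_{K(z)}(\rho(z))\,d\Lambda+C\varepsilon.$$

Both propositions are proved in Appendix B.

**Proof of Theorem 1.** Set $\Phi=0$ and $\phi_0=0$ outside $\mathcal X$, where the squared error is at most $4$. Averaging Proposition 2 over $\mathcal X$ and applying (8) gives risk at most $C(\mathcal I(m)+\varepsilon)/\eta$. Some fixed $\widetilde{\mathcal Z}$ does no worse than this average. Take $m$ from Theorem 2. □

Each feature sum needs only $O(\log(LM/\varepsilon))$ bits (Appendix B.3). The hybrid is thus itself a recurrent method, and $\mathcal I$ determines the memory–risk tradeoff up to logarithmic factors in both directions.

The proofs use only $K>0$ and $\|v\|\le1$, and they allow $v$ to depend on $x$. Including a head index in the query therefore covers all heads of a layer under one shared budget.

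## 5 WHAT CANNOT BE REMOVED

A frozen cache rule alone is insufficient. With equal keys and uniform values $\pm1$, two counters are exact, while a frozen rule caches either nothing or at least $L/2$ tokens on average. Features alone can be exponentially wasteful.

**Proposition 3 (The cache is necessary).** *For every $\varepsilon$ and all large $N$, there is a head on which a recurrent method with $O(\ell\log N)$ bits has risk at most $\varepsilon$. On this head, every frozen hybrid with no cache and $M\le cN$ real-valued features has risk at least $1/100$.*

The next result shows that normalization does reward adaptation. Here a finite-precision hybrid adds its features in fixed-length integer accumulators, and its state includes the bits of its cached tokens.

**Theorem 3 (The price of freezing).** *Let $a$ be a large integer and $G$ an integer with $a\le G\le e^{a/4}$. There are a head and a number $S$ such that:*

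1. *A recurrent method with $S$ bits has risk at most $Ce^{-a}(\log G)/a$.*
2. *A two-pass method with $S$ bits has risk at most $Ce^{-2a}$.*
3. *Every finite-precision frozen hybrid using at most $GS$ bits on average has risk at least $ce^{-a}$.*

For the risk bound in part 1, $\ell=\Theta(a)$. Taking $G$ to be any fixed power of $a$ gives a loss of $\Omega(\ell/\log\ell)$, compared with $O(\ell)$ in Theorem 1. Part 2 shows that the one-pass restriction is essential. Proofs are in Appendix C.

## 6 CONCLUSION

For iid tokens, Poisson length and an independent query, frozen features and a frozen cache rule match every one-pass memory up to logarithmic factors. The loss in risk is constant for diffuse heads. In general, at finite precision and polylogarithmic overhead, its worst case lies between $\ell/\log\ell$ and $\ell$. We have not closed that gap. The results do not cover positional encodings, dependent tokens, or queries correlated with the context, and they do not bound the cost of evaluating the features.

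## A PROOFS FOR THE INFLUENCE SPECTRUM

### A.1 Standard tools

Let $B$ be a Poisson process with finite intensity $\pi$. We use the Mecke identity and the Poincaré inequality (Last & Penrose, 2017):
$$\mathbb E\sum_{z\in B}f(z,B)=\int\mathbb Ef(z,B\cup z)\,d\pi,\qquad \mathbb E\|f(B)-\mathbb Ef(B)\|^2\le\int\mathbb E\|f(B\cup z)-f(B)\|^2d\pi.$$

Let $Y=f(B)-\int f\,d\pi$ be scalar and $V=g(B)-\int g\,d\pi$ be Euclidean-valued. The cumulant formula and Cauchy–Schwarz give
$$\mathbb E\,Y^2\|V\|^2\le\int f^2\|g\|^2d\pi+3\int f^2d\pi\int\|g\|^2d\pi.\tag{10}$$
If $|f|\le2$ and $\int f^2d\pi\le8u$, Bernstein's inequality gives
$$\Pr(|Y|>u/10)\le2e^{-cu}.\tag{11}$$
We choose $C_0$ so that $ue^{-cu}\le\varepsilon$.

Finally, let $X$ be uniform on $\{\pm1\}^n$ and $\Pi$ an orthogonal projection of rank $k$. Then $\Pr(\|\Pi X-p\|<\sqrt k/2)\le2e^{-ck}$ for every $p$ (Rudelson & Vershynin, 2013, Corollary 2.4).

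### A.2 Proof of Theorem 2

**Lemma 2.** *Let $\xi$ be uniform on a subset of $\{0,1\}^n$ of density at least $e^{-t}$, where $t\ge1$. For every linear map $A$ into a Hilbert space, every vector $p$ and every integer $m\ge Ct$, we have $\mathbb E\|p+A\xi\|^2\ge\operatorname{tail}_m(A)/64$.*

*Proof.* Let $\Pi$ project onto the $k$ eigenvectors of $\operatorname{Cov}\xi$ with eigenvalue below $1/64$. If $k\ge1$, Markov's inequality gives $\|\Pi(\xi-\mathbb E\xi)\|<\sqrt k/4$ with probability at least $3/4$. The small-ball bound then implies $\frac34e^{-t}\le2e^{-ck}$. Hence $k\le Ct$, and
$$\mathbb E\|p+A\xi\|^2\ge\operatorname{tr}(A\operatorname{Cov}(\xi)A^*)\ge\|A(I-\Pi)\|_F^2/64\ge\operatorname{tail}_k(A)/64.\qquad\square$$

Fix a seed with risk at most $\varepsilon$, and clip the method's output. Let $B$ be the tokens arriving by time $\eta$, let $w$ be the memory at that time, and let $\mathcal Z_0$ be the later tokens. Averaging the output over the later arrival times cannot increase risk. We may therefore write it as $g_w(x,\mathcal Z_0)$, with $\|g_w\|\le1$.

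Draw an independent copy $B'$ of $B$, including arrival times. Condition on the timed union $\mathcal B=B\cup B'$, and let $n=|\mathcal B|$. The indicator $\xi$ of $B$ is uniform on $\{0,1\}^n$, and $w$ is a function of $\xi$.

Write $o=o(B\cup\mathcal Z_0)$. Since $T(B\cup\mathcal Z_0)[g]=D(B\cup\mathcal Z_0)(o-g)$,
$$\mathbb E_{x,\mathcal Z_0}\|o-g_w\|^2\ge\mathbb E_{x,\mathcal Z_0}\frac{\|T(B\cup\mathcal Z_0)[g_w]\|^2}{D(\mathcal B\cup\mathcal Z_0)^2}=\|p^w+A^w\xi\|^2,$$
with $0/0=0$. Here $A^w$ has columns $T(z)[g_w]/D(\mathcal B\cup\mathcal Z_0)$ for $z\in\mathcal B$, and $p^w$ is the contribution of $\mathcal Z_0$. Both depend only on $(\mathcal B,w)$, and $\|A^w\|_F^2\le4$.

A Poisson tail bound gives $\Pr(n>L)\le(2e\eta)^L\le\varepsilon$. If $n\le L$, the memory takes at most $2^{S_0}(n+1)^k\le2^S$ values. Those of conditional probability below $2^{-S}\varepsilon$ have total probability at most $\varepsilon$. Apply Lemma 2 conditionally on each remaining value, with $t=S+\ell$. This gives
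$$\mathbb E\operatorname{tail}_m(A^w)\le64\varepsilon+8\varepsilon.$$

Deleting the columns indexed by $B$ cannot increase the tail. The remaining matrix differs from $A(B,B')$ by the columns $K(z)(o-g_w)/D(\mathcal B\cup\mathcal Z_0)$. Their squared norms sum to at most $\mathbb E_{x,\mathcal Z_0}\|o-g_w\|^2$. Since $\sqrt{\operatorname{tail}_m}$ is 1-Lipschitz in Frobenius norm, $\mathcal I(m)\le146\varepsilon$. □

### A.3 Proof of Lemma 1

A window contains a heavy token with probability at most $2\eta h\le0.02$. Apply Markov's inequality to its light tokens, using (4). The conditions in (6) fail with probabilities at most $8\eta$, $0.1$ and $\eta$. This proves the first claim.

Fix a good window. The law of the heavy part of $\mathcal Z_0$ has density $e^{\eta h}(1-\eta)^{|H|}$ relative to the law of $H$. On $\mathcal E$ this density is at least $1/2$, and for a diffuse head it equals one. It therefore suffices to compare integrands conditionally on a heavy part $H\in\mathcal E$.

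Write $T(B\cup\mathcal Z_0)=P_H+X$ with $X=e+X'$. Here $e=T(B)-\eta\bar T$, and $X'$ is the centered light sum of $\mathcal Z_0$. Put
$$p=r[o_H],\qquad\Gamma=\Gamma(o_H),\qquad J=D_H^2\|p\|^2+r_D^2\Gamma.$$
Direct expansion gives
$$(D_H+X_D)\,r[o(B\cup\mathcal Z_0)]=W+X_Dp,\qquad W=D_Hp-r_DX[o_H].\tag{12}$$
By (4) and (6), $\|e[o_H]\|^2\le\Gamma/4$. Using $\|s-t\|^2\ge\|s\|^2/2-\|t\|^2$, we obtain
$$\mathbb E\|W\|^2=\|D_Hp-r_De[o_H]\|^2+(1-\eta)r_D^2\Gamma\ge J/2.$$

Let $\mathcal A=\{|X'_D|\le u/100\}$. We have $\mathbb E(X'_D)^2\le u$, and (10) gives $\mathbb E(X'_D)^2\|X'[o_H]\|^2\le(1+3u)\Gamma$. Consequently
$$\mathbb E\|W\|^2\mathbf 1_{\mathcal A^c}\le(100/u)^2\,\mathbb E(X'_D)^2\|W\|^2\le CJ/u\le J/4.$$

Since $|e_D|\le\sqrt u/2$, on $\mathcal A$ we have $|X_D|\le u/50\le D_H/30$. The restriction of (12) to $\mathcal A$ thus has $L^2$ norm at least $(1/2-1/30)\sqrt J$. On the same event,
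$$0<D_H+X_D\le2D_H,\qquad D(B\cup B'\cup\mathcal Z_0)+k\le4(D_H+k).$$
The conditional expectation in the lemma is therefore at least $cJ/(D_H^2(D_H+k)^2)$. This is $c$ times the integrand in (5). □

## B CALIBRATION AND READ-OUT

### B.1 Proof of Proposition 1

**One window.** Set $\lambda=(\mathcal I(m)+\varepsilon)/m$. The ridge leverage of column $z$ of a matrix $A$ is $\langle A_z,(AA^*+\lambda)^{-1}A_z\rangle$. If $s_i$ are the singular values, the leverages sum to
$$d_\lambda(A)=\sum_i\frac{s_i^2}{s_i^2+\lambda}\le m+\frac{\operatorname{tail}_m(A)}\lambda.$$
For any token $z$, let $\tau(z)$ be its leverage in $A^+=A(B,B'\cup z)$. The Mecke identity gives
$$\eta\,\mathbb E\int\tau\,d\Lambda=\mathbb E\,d_\lambda(A(B,B'))\le2m.\tag{13}$$

Let $\alpha(z)\in\mathbb R^{B'}$ minimize
$$\Big\|A^+_z-\sum_{z'\in B'}\alpha_{z'}A^+_{z'}\Big\|^2+\lambda\|\alpha\|^2.$$
By the Sherman–Morrison formula, the minimum is $\lambda\tau/(1-\tau)$. If $\tau\le1/2$, it is at most $2\lambda\tau$, and $\|\alpha\|\le1$.

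Let $\Pi$ project onto the right singular vectors of $A(B,B')$ with $s_i^2>\lambda$. It does not depend on $z$, and its rank is at most $2d_\lambda(A(B,B'))$. Define
$$T^\circ(z)=\sum_{z'\in B'}(\Pi\alpha(z))_{z'}\,T(z').$$
At each $(x,\mathcal Z_0)$, adding $z$ multiplies all old columns by the same factor in $[0,1]$. Replacing $\alpha$ by $\Pi\alpha$ therefore changes the fit by a vector of squared norm at most $\lambda\|\alpha\|^2$. For $\tau(z)\le1/2$, this yields
$$\mathbb E_{x,\mathcal Z_0}\frac{\|(T(z)-T^\circ(z))[o(B\cup\mathcal Z_0)]\|^2}{(D(B\cup B'\cup\mathcal Z_0)+K(z))^2}\le4\lambda\tau(z).\tag{14}$$

**Several windows.** Draw $\lceil2\ell\rceil$ independent windows. Let $U_0$ be the set of tokens with $\tau\le1/2$ in all of them. Let $\mathcal F\subset L^2(\Lambda|_{U_0})$ be the span of the coordinates of all the maps $\Pi\alpha$. By (13),
$$\mathbb E\dim\mathcal F\le C\ell m,\qquad\mathbb E\Lambda(U_0^c)\le C\ell m/\eta.$$

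Let $\mathcal X$ be the set of queries with a good window. Lemma 1 gives $\mathbb E\mu(\mathcal X^c)\le\varepsilon$. For $x\in\mathcal X$, take $T^\circ$ from the first good window and put
$$R^\circ(x)=\int_{U_0}Q_K(T-T^\circ)\,d\Lambda.$$
For fixed $x$, the first $j-1$ windows all fail with probability at most $2^{1-j}$, independently of window $j$. In the term for window $j$, enlarge $U_0$ to that window's set $\{\tau\le1/2\}$. Lemma 1, (14) and (13) give
$$\mathbb E\int_{\mathcal X}R^\circ d\mu\le\sum_j2^{1-j}\,\frac{C\lambda m}{\eta}\le\frac{C(\mathcal I(m)+\varepsilon)}\eta.$$
By Markov's inequality, we can fix windows for which these four quantities are each at most five times their bounds.

**Stabilization.** Fix $x\in\mathcal X$. Cauchy–Schwarz and (6) give $|T^\circ|_*^2\le20\eta$ on $U_0$. Let $\widehat T$ be the coordinatewise orthogonal projection of $T\mathbf 1_{\mathcal L}+T^\circ\mathbf 1_{\mathcal H}$ onto $\mathcal F$. Such a projection cannot increase the integral of a fixed nonnegative quadratic form. Hence
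$$\int_{U_0}|\widehat T|_*^2\,d\Lambda\le2+20\eta h\le3.$$
The coordinates of $T^\circ$ lie in $\mathcal F$, so $\widehat T-T^\circ$ is the projection of $(T-T^\circ)\mathbf 1_{\mathcal L}$. Since $Q_0\le4Q_K$ on $\mathcal L$, we get $\int_{U_0}Q_0(\widehat T-T^\circ)\,d\Lambda\le4R^\circ$. Since $Q_K\le Q_0$ everywhere,
$$\int_{U_0}Q_K(T-\widehat T)\,d\Lambda\le10R^\circ.$$

Let $\psi$ list an orthonormal basis of $\mathcal F$, with $M=\dim\mathcal F$, and write $\widehat T=\Phi(x)\psi$. The columns of $\Phi$ satisfy $\sum_i|\Phi_i|_*^2\le3$. Set
$$U=\{z\in U_0:\|\psi(z)\|\le1/(4u)\}.$$
Markov's inequality gives $\Lambda(U_0\setminus U)\le16u^2M$. Cauchy–Schwarz gives $|\widehat T|_*\le1/(2u)$ on $U$. This proves (7), (8) and both size bounds. □

### B.2 Proof of Proposition 2

**Decomposition.** Split the heavy tokens into $H_0=H\setminus U$ and $H_1=H\cap U$, and let $\widetilde H_1=\widetilde{\mathcal Z}\cap U\cap\mathcal H$. Define two centered sums over the light tokens of $\mathcal Z$. The sum $V$ has summand $\widehat T$ on $U$ and $T$ off $U$. The sum $Y$ has summand $\rho\mathbf 1_U$. The pair $(V,Y)$ is independent of $(H_0,H_1,\widetilde H_1)$, and $\mathbb E|V|_*^2\le5$. Put
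$$P=T(H_0)+\bar T+\rho(H_1),\qquad\widetilde P=T(H_0)+\bar T+\rho(\widetilde H_1),\qquad\Xi=\widehat T(H_1)+V.$$
Then $P+\Xi=P_H+V$. The exact sum is $P+\Xi+Y$, and the sum in (2) is $\widetilde P+\Xi$.

Let $\mathcal G$ be the event that $H$ and $H_0\cup\widetilde H_1$ both satisfy $\mathcal E$, and that $|V_D|,|Y_D|\le u/10$. By (4) and (7), the bound (11) applies to $V_D$, $Y_D$ and the centered heavy counts. Thus $\Pr(\mathcal G^c)\le Ce^{-cu}$. After clipping, $\mathcal G^c$ contributes at most $C\varepsilon$ to the risk. On $\mathcal G$ we bound the unclipped error, which is at least the clipped error.

On $\mathcal E$, (7) gives $|\widehat T(H_1)|_*\le1$, and the same argument applies to $\widetilde H_1$. On $\mathcal G$, therefore,
$$P_D,\widetilde P_D\ge u/2,\qquad|\Xi_D|\le u/4,\qquad|\Xi|_*\le1+|V|_*.$$

**Light residuals.** On $\mathcal G$, (1) and (4) give $\|F(P_H+V)-o_H\|\le2\sigma_H|V|_*$. A second use of (1) gives
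$$\|F(P_H+V+Y)-F(P_H+V)\|\le\frac2{D_H}\Big(\|Y[o_H]\|+2\sigma_H|Y_D|\,|V|_*\Big).$$
Conditionally on $H$, we have $\mathbb E\|Y[o_H]\|^2=\int_{U\cap\mathcal L}\|\rho[o_H]\|^2d\Lambda$. By (10) and (7),
$$\mathbb E\,Y_D^2|V|_*^2\le16\int_{U\cap\mathcal L}\rho_D^2\,d\Lambda.$$
The mean squared contribution on $\mathcal G$ is therefore at most $C\int_{U\cap\mathcal L}Q_0(\rho)\,d\Lambda$. Recall that $Q_0\le4Q_K$ on $\mathcal L$.

**Heavy residuals.** It remains to compare $F(P+\Xi)$ with $F(\widetilde P+\Xi)$. Because $\Xi$ depends on $H_1$, we first separate it by a pointwise bound. Write $\theta=F(P)$ and $\tilde\theta=F(\widetilde P)$. By (1),
$$F(P+\Xi)-F(\widetilde P+\Xi)=\frac{\widetilde P_D(\theta-\tilde\theta)}{\widetilde P_D+\Xi_D}+\frac{\Xi[\theta]\,(\widetilde P_D-P_D)}{(P_D+\Xi_D)(\widetilde P_D+\Xi_D)}.$$
On $\mathcal G$, its norm is at most $2\|\theta-\tilde\theta\|+4|\Xi|_*\sqrt{\Gamma(\theta)}\,|P_D^{-1}-\widetilde P_D^{-1}|$. The Lipschitz property of $\sqrt\Gamma$ gives
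$$\sqrt{\Gamma(\theta)}\,|P_D^{-1}-\widetilde P_D^{-1}|\le|\sigma(P)-\sigma(\widetilde P)|+2\|\theta-\tilde\theta\|/\sqrt u.$$

Condition on $H_0$ and define $f(H_1)=(F(P),\sigma(P))$ on $\mathcal E$, and $f(H_1)=0$ otherwise. On $\mathcal G$, the difference above is at most
$$C(1+|V|_*)\,\|f(H_1)-f(\widetilde H_1)\|.$$
These two factors are independent, and $H_1,\widetilde H_1$ are iid. By the Poincaré inequality, the mean squared contribution is at most
$$C\int_{U\cap\mathcal H}\mathbb E\|f(H_1\cup z)-f(H_1)\|^2\,d\Lambda.\tag{15}$$

On $\mathcal E$ we have $P=P_H-\widehat T(H_1)$ with $|\widehat T(H_1)|_*\le1$. Equations (1) and (4) imply
$$P_D\ge D_H/2,\qquad\|F(P)-o_H\|\le2\sigma_H,\qquad\sigma(P)\le3\sigma_H.$$
Also $\|o_H\|\le1$, so $\Gamma(o_H)\le4u$ and $\sigma_H\le1$. Thus $\|f\|\le C$. The event that $H$ or $H\cup z$ violates $\mathcal E$ contributes at most $Cue^{-cu}\le C\varepsilon$ to (15).

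Otherwise, adding $z$ adds $r=\rho(z)$ to $P$. Here $r_D\ge K(z)/2$, since $K(z)>1$ and $|\widehat T_D|\le1/2$. Therefore
$$\|F(P+r)-F(P)\|\le\frac{2\|r[o_H]\|+4\sigma_Hr_D}{D_H+K(z)},$$
$$|\sigma(P+r)-\sigma(P)|\le\frac{\sqrt u\,\|F(P+r)-F(P)\|+\sigma(P)\,r_D}{P_D+r_D}.$$
Both increments have mean square at most $CQ_{K(z)}(r)$ on this event. Substituting in (15) and adding the light contribution completes the proof. □

### B.3 Finite precision

Round each coordinate of $\psi$ to a multiple of $\varepsilon/(L\sqrt M)$. Except with probability $\varepsilon$, the context has at most $8L$ tokens. Since $\sum_i|\Phi_i|_*^2\le3$, rounding then changes the sum in (2) by a vector $r$ with $|r|_*\le14\varepsilon$.

On $\mathcal G$, that sum has normalizer at least $u/4$ and ratio of norm at most $C(1+|V|_*)$. By (1) and (4), the output changes by at most $C\varepsilon(1+|V|_*)$. Accumulators of $O(\log(LM/\varepsilon))$ bits therefore preserve the risk bound. The cache size is Poisson, so capping it at $C(\Lambda(U^c)+\ell)$ adds only $O(\varepsilon)$ risk.

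## C SEPARATING EXAMPLES

Every finite positive matrix equals $(e^{x^\top y})$ for suitable queries and keys, so we specify kernel weights directly. They involve a parameter $\gamma\to0$. The outputs converge in $L^2$ by bounded convergence, so we may compute risks in the limit and then fix $\gamma$ small enough.

### C.1 Proof of Proposition 3

Let $W\in\{0,1\}^{N\times N}$, and let $x$ be uniform on $[N]$. *Special* tokens $y\in[N]$ have value $1$ and intensity $1/N$ each. Their weight is $1/\gamma$ if $W_{xy}=1$ and $\gamma$ otherwise. A *background* token has value $0$, weight $1$ and intensity $\ell+2$.

If a background token occurs, the limiting output is the OR of $W_{xy}$ over the special tokens present. Storing the names of $O(\ell)$ special tokens gives risk below $\varepsilon$.

With probability above $1/4$, there is exactly one special token $y$ and the background count is positive. Fix that count and a hybrid without a cache. The matrix $\mathbf 1\{\widehat o>1/2\}$, indexed by $(x,y)$, is determined by the signs of two matrices of rank at most $M+1$. These are the estimated normalizer, and twice the estimated numerator minus that normalizer.

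By Warren's (1968) bound, $n$ quadratic polynomials in $k\le n$ variables have at most $(Cn/k)^k$ sign patterns, including zeros. For $M\le cN$ with $c$ small, at most $e^{N^2/16}$ Boolean matrices can therefore arise. A random $W$ agrees with a given one on more than three quarters of its entries with probability at most $e^{-N^2/8}$. Hence some $W$ disagrees with all of them on at least a quarter of its entries. Each disagreement costs at least $1/4$, so the limiting risk is at least $1/64$. □

### C.2 Proof of Theorem 3

**The head.** Let $n=Ga^3\le e^a$. The query is a uniform *item* $(g,i)\in[n]^2$, and $g$ is its *group*. Each item has *data* tokens of total intensity $1$, with uniform values $\pm1$. They have weight $1$ for their item and $\gamma^2$ otherwise. Each group has *blockers* of intensity $a$ and value $0$. They have weight $1/\gamma$ for their group and $\gamma$ otherwise.

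Outside an event of probability $e^{-na}$, some blocker occurs. The limiting output is then $0$ if the query's group is blocked or its item has no data. Otherwise it is the mean of the item's data values.

**Adaptive methods.** Keep one bit per group to record blocking. At time $t=(\log n)/a$, select up to $a$ groups that are still unblocked. From then on, record the count and sum of the data for each of their items, up to count $a$. Answer with the recorded mean for a selected group that remains unblocked, and with $0$ in all other cases. This uses $S=O(na\log a)$ bits.

An error requires the query's group to stay unblocked, which has probability $e^{-a}$. It also requires one of three events, each independent of that one:

- The item received data before time $t$.
- The item has more than $a$ data tokens.
- At least $a$ other groups were unblocked at time $t$.

Since $ne^{-at}=1$, Markov's inequality bounds their probabilities by $t$, $1/a$ and $1/a$. As $t\le4(\log G)/a$, part 1 follows.

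With two passes, select among the groups unblocked at time $1$ and record their data in the second pass. The first event disappears, and each of the others has probability at most $1/a!$. This gives part 2.

**Frozen methods.** Divide time into $a$ equal slots. A frozen hybrid's final state is determined by the states $w_1,\dots,w_a$ that it would produce on the slots separately. Each $w_k$ has entropy at most $GS$. Reveal these states together with the *skeleton*, meaning the whole context except the signs of the data values.

For a data token $j$ in slot $k$, let $e_j$ be the conditional mean of its sign. The slots are independent, so $e_j$ depends only on $w_k$ and the skeleton of slot $k$. The signs are independent given the skeleton. Pinsker's inequality and the chain rule therefore give
$$\mathbb E\sum_{j\text{ in slot }k}e_j^2\le2GS.$$

Call $j$ *exposed* if it is its item's only data token and its group is unblocked. The expected number of exposed tokens is $n^2e^{-1-a}$. Each forces conditional squared error at least $1-e_j^2$ on its item. Exposure requires that the group have no blocker outside slot $k$. That event has probability $e^{1-a}$ and is independent of slot $k$. Thus
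$$\text{risk}\ge e^{-1-a}-\frac{2aGS}{n^2}\,e^{1-a}.$$
Finally, $aGS/n^2=O((\log a)/a)$, which proves part 3 for large $a$. □
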